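# A short proof of the weak convergence of two conditional copula estimators under strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract** The conditional copula $C_x$ describes the dependence within a pair $(Y_1,Y_2)$ when a covariate $X$ equals $x$. According to Bouezmarni, Camirand Lemyre and Quessy [3], two local linear estimators of $C_x$ have the same Gaussian limits for stationary data as for i.i.d. data, under smoothness and bandwidth conditions and an $\alpha$-mixing rate $O(\ell^{-a})$ with $a>6$. This note gives a short, self-contained proof based on one fourth-moment inequality. The bandwidth condition $n^{13}h^{23}\to\infty$ of [3] is relaxed to $nh\to\infty$. For the first estimator, a continuity condition on the asymptotic bias is added, and an example shows that the statement is false without it.

**Keywords** $\alpha$-mixing · conditional copula · local linear smoothing · maximal inequality · weak convergence

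## 1 Introduction

Sklar's Theorem separates a joint distribution into its margins and a copula. Patton [12] carried this decomposition over to conditional distributions. If $H_x(y_1,y_2)=\mathbb P(Y_1\le y_1,Y_2\le y_2\mid X=x)$ has continuous margins $F_{1x}$ and $F_{2x}$, then there is a unique copula $C_x$ such that

$$H_x(y_1,y_2)=C_x\{F_{1x}(y_1),F_{2x}(y_2)\}.$$

Two kernel estimators of $C_x$ were introduced in [7], and their limits for independent data were found in [16]. The extension in [3] concerns a stationary process $\{(Y_{1t},Y_{2t},X_t)\}_{t\in\mathbb Z}$ with mixing coefficients

$$\alpha(\ell)=\sup\left\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:A\in\mathcal F_{-\infty}^0,\ B\in\mathcal F_\ell^\infty\right\},$$

where $\mathcal F_s^t$ is generated by the observations from time $s$ to time $t$.

The argument in [3] has a sixth-moment computation and two separate tightness proofs. It also draws on the almost sure rates of [9], the central limit theorem of [10], the differentiability theorem of [4] and an adaptation of Appendix B.2 of [16]. General results do not directly replace these steps. The empirical central limit theorems of [1] and [5] are normalized by $\sqrt n$ and do not address a shrinking window. The theory of pseudo-observations in [11] concerns a copula that is free of the covariate, and it assumes equicontinuity over a class containing the estimated functions.

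The proof below rests on two observations.

1. The covariances arising in a fourth moment have three elementary bounds. When $a>6$, a geometric mean of these bounds can be summed over dyadic rectangles. The resulting maximal inequality serves for both estimators and for the estimated margins.
2. On a short piece of the smoothing window, the error in an estimated margin hardly depends on the covariate. The indicators of the pseudo-observations can therefore be squeezed between those of the true observations at shifted thresholds. No process indexed by estimated functions is needed.

Several ingredients are borrowed. Cutting a product at its largest gap follows [6]; see [13] for its combination with density bounds. Controlling a two-parameter process through rectangles goes back to [2]. Lemma 4 is a version of results in [14] and [4], and the final cancellation in Section 3.3 is the one explained in [11]. Bernstein's blocks and Landau's interpolation argument also appear.

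Apart from textbook probability and calculus, only two results are used without proof. The first is the inequality

$$|\mathrm{Cov}(U,V)|\le4\alpha(\ell)\|U\|_\infty\|V\|_\infty \tag{1}$$

for real variables measurable with respect to $\mathcal F_{-\infty}^t$ and $\mathcal F_{t+\ell}^\infty$ [8, Theorem A.5]. The second is the tightness criterion recalled in Section 2.3.

Sections 2 and 3 treat the two estimators, and Section 4 gives the counterexample. Appendix A lists the assumptions and Appendix B proves the lemmas.

## 2 The first estimator of $C_x$

### 2.1 Definition of the estimator

Let $K$ be a symmetric Lipschitz density with compact support, which covers the kernels of [3]. After rescaling $K$ and the bandwidths, its support lies in $[-1,1]$. Put $\mathfrak u_1=\int t^2K(t)\,dt$ and $\mathfrak u_2=\int K(t)^2dt$. For a bandwidth $h=h_n$ and $\tau_i=(X_i-z)/h$, the local linear weights at $z$ are

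$$W_i(z)=\frac{K(\tau_i)}{nh}\,\frac{S_2(z)-\tau_iS_1(z)}{S_0(z)S_2(z)-S_1(z)^2},\qquad S_\ell(z)=\frac1{nh}\sum_{i=1}^n\tau_i^\ell K(\tau_i).$$

They satisfy

$$\sum_iW_i(z)=1,\qquad\sum_iW_i(z)(X_i-z)=0. \tag{2}$$

With $\mathbf Y_i=(Y_{1i},Y_{2i})$, let $H_{zh}(\mathbf y)=\sum_iW_i(z)\,\mathbb I(\mathbf Y_i\le\mathbf y)$, and denote its margins by $F_{1zh}$ and $F_{2zh}$. For a function $H$ with margins $F_1,F_2$, set $\Lambda(H)(\mathbf u)=H\{F_1^{-1}(u_1),F_2^{-1}(u_2)\}$. Inverses are left-continuous and take values in $\overline{\mathbb R}=[-\infty,\infty]$. The first estimator is $C_{xh}=\Lambda(H_{xh})$.

### 2.2 Weak convergence

Throughout, $r=\sqrt{nh}$, $f=f_X(x)$ is the density of $X$ at $x$, and dots denote derivatives in the covariate. Write $\sigma_H^2(\mathbf y,\mathbf y')=H(\mathbf y\wedge\mathbf y')-H(\mathbf y)H(\mathbf y')$.

**Proposition 1** *Assume $\mathcal A_1$, $\mathcal A_2$ and $\mathcal A_5$. If $nh\to\infty$ and $nh^5\to\kappa^2$ with $0\le\kappa<\infty$, then $\mathbb H_{xh}=r(H_{xh}-H_x)$ converges weakly in $\ell^\infty(\overline{\mathbb R}^2)$ to a Gaussian process $\mathbb H_x$ with mean $\kappa\mathfrak u_1\ddot H_x/2$ and covariance $\mathfrak u_2\sigma^2_{H_x}/f$.*

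Let $C_x^{[j]}=\partial C_x/\partial u_j$, taken to be $0$ when $u_j\in\{0,1\}$. Define a bounded linear operator on $\ell^\infty([0,1]^2)$ by

$$\Lambda'(\Delta)(\mathbf u)=\Delta(\mathbf u)-C_x^{[1]}(\mathbf u)\Delta(u_1,1)-C_x^{[2]}(\mathbf u)\Delta(1,u_2).$$

Let also $\mathbf F(\mathbf y)=(F_{1x}(y_1),F_{2x}(y_2))$ and $\mathbf F^{-1}(\mathbf u)=(F_{1x}^{-1}(u_1),F_{2x}^{-1}(u_2))$.

**Proposition 2** *Assume the conditions of Proposition 1, together with $\mathcal A_3$ and $\mathcal A_6$. Then $\mathbb C_{xh}=r(C_{xh}-C_x)$ converges weakly in $\ell^\infty([0,1]^2)$ to $\mathbb C_x=\Lambda'(\mathbb B_x)$. Here $\mathbb B_x=\mathbb H_x\circ\mathbf F^{-1}$ is Gaussian with mean $\kappa\mathfrak u_1(\ddot H_x\circ\mathbf F^{-1})/2$ and covariance $\mathfrak u_2\sigma^2_{C_x}/f$.*

The condition $nh\to\infty$ is weaker than $n^{13}h^{23}\to\infty$, since $h\to0$. Proposition 2 differs from its counterpart in [3] in two further respects.

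First, the mean of $\mathbb B_x$ is printed there with $\ddot C_x$ in place of $\ddot H_x$. This is a misprint, as the proof there also gives $\mathbb B_x=\mathbb H_x\circ\mathbf F^{-1}$.

Second, $\mathcal A_6$ is not listed in [3]. It says that the mean of $\mathbb H_x$ is a function of $\mathbf F$, which the delta method in [3] uses tacitly. It holds automatically if $\kappa=0$, if the margins are strictly increasing on $\mathbb R$, or if Assumption $\mathcal A_4$ of [3] holds. Section 4 shows that it cannot be dropped.

### 2.3 Proof of Proposition 1

Write $\|\cdot\|$ for the supremum norm, $|\cdot|$ for the $\ell^1$ norm of a vector, and $c$ for constants that may change from line to line. Probabilities are outer probabilities where necessary. Equip $\overline{\mathbb R}^2$ with the semimetric $\rho(\mathbf y,\mathbf y')=|\mathbf F(\mathbf y)-\mathbf F(\mathbf y')|$, and products of spaces with the sum of the semimetrics.

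Let $\mathfrak W_\delta(\Delta)$ be the supremum of $|\Delta(s)-\Delta(s')|$ over points at distance at most $\delta$. Call a sequence of random functions $\Delta_n$ *regular* if

$$\|\Delta_n\|=O_{\mathbb P}(1)\quad\text{and}\quad\lim_{\delta\to0}\limsup_{n\to\infty}\mathbb P\{\mathfrak W_\delta(\Delta_n)>\varepsilon\}=0\quad\text{for all }\varepsilon>0.$$

Regularity is preserved by sums, by $O_{\mathbb P}(1)$ scalar factors and by uniformly $o_{\mathbb P}(1)$ perturbations. On a totally bounded space, regularity and finite-dimensional convergence imply weak convergence [15, Theorems 1.5.4 and 1.5.7].

The proof uses only the following consequence of $\mathcal A_2$; see Appendix A.

> **(S)** For $w$ near $x$, $H_w$ has continuous margins and $w\mapsto H_w(\mathbf y)$ is twice differentiable. Moreover, $\|\ddot H_x\|<\infty$, and $\|\ddot H_w-\ddot H_x\|\to0$ as $w\to x$.

Consequently, this subsection applies to any pair that is a fixed measurable function of $(\mathbf Y_i,X_i)$ and whose conditional distribution satisfies (S).

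Fix $L\ge1$, and put $T_i=(X_i-x)/h$ and $e_i=\mathbb I(|T_i|\le L)$.

**Lemma 1** *Assume $\mathcal A_1$ and $\mathcal A_5$. There are $\theta\in(0,1)$ and $c<\infty$ such that the following holds for all small $h$. If $\eta_i=\varphi(\mathbf Y_i,X_i)$ satisfies $|\eta_i|\le2e_i$ and $\mathrm E|\eta_0|\le2p\,\mathrm Ee_0$ with $p\in[0,1]$, then for all $N\ge1$,*

$$\mathrm E\Big\{\sum_{i=1}^N(\eta_i-\mathrm E\eta_i)\Big\}^4\le c\left\{(Nh)^2p^{4/3}+Nh\,p^\theta\right\},\qquad\sum_{\ell\ge1}|\mathrm{Cov}(\eta_0,\eta_\ell)|\le ch^{4/3}.$$

Let $\nu_w$ be the law of $\mathbf Y_0$ given $X_0=w$. For a bounded Borel function $k$ with compact support, define

$$Z_n(k,A)=\frac1r\sum_{i=1}^nk(T_i)\{\mathbb I(\mathbf Y_i\in A)-\nu_{X_i}(A)\},$$

and write $Z_n(k,\mathbf y)$ when $A$ is the quadrant below $\mathbf y$.

**Lemma 2** *Assume $\mathcal A_1$, $\mathcal A_5$ and (S), and let $h\to0$ and $nh\to\infty$. If $|k|\le\mathbb I_{[-L,L]}$, then $Z_n(k,\cdot)$ is regular on $\overline{\mathbb R}^2$. Moreover, $\mathrm E\|Z_n(k,\cdot)\|^4\le c$ for large $n$, uniformly over all such $k$.*

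The next expansion allows the point of estimation to move, as Section 3 will require. Write $k_s=k(\cdot-s)$.

**Lemma 3** *Assume the conditions of Lemma 2 and $nh^5=O(1)$. Let $z=x+sh$ with $|s|\le L$.*

*(a) There are random functions $a_n,b_n$ with $\|a_n\|+\|b_n\|=o_{\mathbb P}(1)$ such that*

$$W_i(z)=(nh)^{-1}K(T_i-s)\{f^{-1}+a_n(s)+b_n(s)(T_i-s)\}.$$

*In particular, with probability tending to one, all these weights are nonnegative.*

*(b) The sequence $(s,\mathbf y)\mapsto Z_n(K_s,\mathbf y)$ is regular and, uniformly in $(s,\mathbf y)$,*

$$r\{H_{zh}(\mathbf y)-H_z(\mathbf y)\}=f^{-1}Z_n(K_s,\mathbf y)+\tfrac12\sqrt{nh^5}\,\mathfrak u_1\ddot H_x(\mathbf y)+o_{\mathbb P}(1).$$

From now on, weights are tacitly taken to be nonnegative.

By Lemma 3 with $s=0$, it only remains to find the finite-dimensional limits of $Z_n(K,\cdot)$. Write a linear combination $\sum_q\lambda_qZ_n(K,\mathbf y_q)$ as $r^{-1}\sum_i\xi_i$, where the $\xi_i$ are centered. Conditioning on $X_0$ gives

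$$h^{-1}\mathrm E\xi_0^2\to v=f\mathfrak u_2\sum_{q,q'}\lambda_q\lambda_{q'}\sigma^2_{H_x}(\mathbf y_q,\mathbf y_{q'}).$$

By the second bound of Lemma 1, a sum of any $N$ of the $\xi_i$ has variance $Nh\{v+o(1)\}$, uniformly in the choice of indices.

Form $m=\lfloor n^{1/3}\rfloor$ blocks of length $\lfloor n/m\rfloor-m$, separated by gaps of length $m$. The $o(n)$ indices left out contribute $o_{\mathbb P}(1)$. By (1), applied to real and imaginary parts, replacing the block sums by independent copies changes the characteristic function by at most $16m\alpha(m)\to0$. The variances of the normalized block sums add up to $v+o(1)$. By Lemma 1 with $p=1$, their fourth moments add up to at most $c\{m^{-1}+(nh)^{-1}\}\to0$. Lyapunov's theorem gives the limit $\mathcal N(0,v)$, and Proposition 1 follows. ∎

### 2.4 Proof of Proposition 2

Copulas are extended to $\overline{\mathbb R}^2$ as distribution functions. They are 1-Lipschitz for $|\cdot|$.

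**Lemma 4** *Assume $\mathcal A_3$ and $r\to\infty$.*

*(a) Let $d_1,d_2$ be regular sequences on $[0,1]$ that are $o_{\mathbb P}(1)$ at $0$ and at $1$. Then $C_x^{[j]}(\mathbf u)d_j(u_j)$ is regular and, uniformly on $[0,1]^2$,*

$$r\Big[C_x\Big\{u_1+\frac{d_1(u_1)}r,u_2+\frac{d_2(u_2)}r\Big\}-C_x(\mathbf u)\Big]=\sum_{j=1}^2C_x^{[j]}(\mathbf u)d_j(u_j)+o_{\mathbb P}(1).$$

*(b) Let $\boldsymbol\Phi(\mathbf y)=(\Phi_1(y_1),\Phi_2(y_2))$, where $\Phi_1,\Phi_2$ are continuous distribution functions. Let $\widehat H$ be a sequence of random bivariate distribution functions. Suppose that $r(\widehat H-C_x\circ\boldsymbol\Phi)=\Delta_n\circ\boldsymbol\Phi+o_{\mathbb P}(1)$ uniformly on $\overline{\mathbb R}^2$, with $\Delta_n$ regular on $[0,1]^2$. Then, uniformly on $[0,1]^2$,*

$$r\{\Lambda(\widehat H)-C_x\}=\Lambda'(\Delta_n)+o_{\mathbb P}(1).$$

Under $\mathcal A_6$, the function $\kappa\ddot H_x$ is uniformly $\rho$-continuous (Appendix A), so $\mathbb H_{xh}$ is regular by Lemma 3. Hence $\Delta_n=\mathbb H_{xh}\circ\mathbf F^{-1}$ is regular. Since $\rho\{\mathbf y,\mathbf F^{-1}\mathbf F(\mathbf y)\}=0$, one also has $\mathbb H_{xh}=\Delta_n\circ\mathbf F+o_{\mathbb P}(1)$.

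Lemma 4(b) gives $\mathbb C_{xh}=\Lambda'(\Delta_n)+o_{\mathbb P}(1)$. Proposition 1 and the continuous mapping theorem complete the proof. ∎

## 3 The second estimator of $C_x$

### 3.1 Definition of the estimator

The second estimator of [7] first removes the effect of the covariate from the margins. Given further bandwidths $h_1$ and $h_2$, let $\widetilde U_{ji}=F_{jX_ih_j}(Y_{ji})$. With $W_i=W_i(x)$ computed at bandwidth $h$, put

$$G_{xh}(\mathbf u)=\sum_{i=1}^nW_i\,\mathbb I(\widetilde U_{1i}\le u_1,\widetilde U_{2i}\le u_2),\qquad\widetilde C_{xh}=\Lambda(G_{xh}).$$

### 3.2 Weak convergence

Let $\mathbb G_x$ be the Gaussian process on $[0,1]^2$ with mean $\kappa\mathfrak u_1\ddot C_x/2$ and covariance $\mathfrak u_2\sigma^2_{C_x}/f$.

**Proposition 3** *Assume $\mathcal A_1$, $\mathcal A_2^\star$ and $\mathcal A_3$–$\mathcal A_5$. Let $nh\to\infty$ and $nh^5\to\kappa^2$ with $0\le\kappa<\infty$. Suppose that $nh_j^5=O(1)$ and $h=O(h_j)$ for $j=1,2$. Then $r(\widetilde C_{xh}-C_x)$ converges weakly in $\ell^\infty([0,1]^2)$ to $\Lambda'(\mathbb G_x)$.*

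### 3.3 Proof of Proposition 3

**The true uniform variables.** Let $U_{ji}=F_{jX_i}(Y_{ji})$. For $w$ near $x$, the pair $\mathbf U_i=(U_{1i},U_{2i})$ has conditional distribution $C_w$, which satisfies (S) by $\mathcal A_2^\star$. For an interval $I\subset[-1,1]$, put

$$G^I(\mathbf u)=\sum_{i:\,T_i\in I}W_i\,\mathbb I(\mathbf U_i\le\mathbf u),\qquad W^I=\sum_{i:\,T_i\in I}W_i.$$

By Section 2.3 and the continuity of $\ddot C_x$, the process $\mathbb G_{xh}=r(G^{[-1,1]}-C_x)$ is regular and converges weakly to $\mathbb G_x$. The following lemma describes the small increments of $G^I$.

**Lemma 5** *Assume the conditions of Proposition 3, and fix $I$ and $M<\infty$. Uniformly over $\mathbf u,\mathbf v\in\mathbb R^2$ with $|\mathbf v-\mathbf u|\le M/r$,*

$$r\{G^I(\mathbf v)-G^I(\mathbf u)\}=W^I\,r\{C_x(\mathbf v)-C_x(\mathbf u)\}+o_{\mathbb P}(1).$$

**The estimated margins.** By $\mathcal A_4$, the pair $(Y_{ji},Y_{ji})$ satisfies (S), and $\ddot F_{jx}$ is a continuous function of $F_{jx}$ (Appendix A). Apply Lemma 3 to this pair, with bandwidth $h_j$ and $s=th/h_j$. Since $h/h_j$ is bounded,

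$$D_j(t,y)=r\{F_{j,x+th,h_j}(y)-F_{j,x+th}(y)\},\qquad|t|\le1,$$

is regular for the semimetric $|t-t'|+|F_{jx}(y)-F_{jx}(y')|$. It vanishes at $y=\pm\infty$. Therefore $d_j(t,u)=D_j\{t,F_{jx}^{-1}(u)\}$ is regular on $[-1,1]\times[0,1]$, and it is $o_{\mathbb P}(1)$ at $u\in\{0,1\}$, uniformly in $t$.

Now $r(\widetilde U_{ji}-U_{ji})=D_j(T_i,Y_{ji})$. Moreover, $|F_{jx}(Y_{ji})-U_{ji}|\le\|F_{jx}-F_{jX_i}\|\to0$ uniformly over $|T_i|\le1$. Thus

$$\gamma_n=\max_j\max_{i:\,|T_i|\le1}\big|r(\widetilde U_{ji}-U_{ji})-d_j(T_i,U_{ji})\big|=o_{\mathbb P}(1).$$

**The squeeze.** Split $[-1,1]$ into a fixed number $m$ of equal intervals $I_q$, and pick $t_q\in I_q$. For $\mathbf u\in[0,1]^2$, define

$$\epsilon_n=\gamma_n+\max_j\mathfrak W_{3/m}(d_j),\qquad v_{qj}^\pm=u_j-\frac{d_j(t_q,u_j)}r\pm\frac{\epsilon_n}r.$$

With probability tending to one, for all $\mathbf u$, $j$, $q$ and all $i$ with $T_i\in I_q$,

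$$\mathbb I(U_{ji}\le v_{qj}^-)\le\mathbb I(\widetilde U_{ji}\le u_j)\le\mathbb I(U_{ji}\le v_{qj}^+). \tag{3}$$

Indeed, if $|U_{ji}-u_j|\le1/m$, then $|r(\widetilde U_{ji}-U_{ji})-d_j(t_q,u_j)|\le\epsilon_n$, which gives (3). Otherwise the three indicators coincide, because all the shifts are uniformly $O_{\mathbb P}(1/r)$.

Multiplying (3) over $j$ and summing with the weights $W_i$ yields

$$\sum_qG^{I_q}(\mathbf v_q^-)\le G_{xh}(\mathbf u)\le\sum_qG^{I_q}(\mathbf v_q^+). \tag{4}$$

By Lemma 5, the Lipschitz property of $C_x$ and Lemma 4(a), uniformly in $\mathbf u$,

$$\Big|r\{G^{I_q}(\mathbf v_q^\pm)-G^{I_q}(\mathbf u)\}+W^{I_q}\sum_jC_x^{[j]}(\mathbf u)d_j(t_q,u_j)\Big|\le2W^{I_q}\epsilon_n+o_{\mathbb P}(1). \tag{5}$$

Put $\bar d_j(u)=\sum_{i:\,|T_i|\le1}W_i\,d_j(T_i,u)$. As a convex combination, $\bar d_j$ is regular, is $o_{\mathbb P}(1)$ at $0$ and $1$, and lies within $\epsilon_n$ of $\sum_qW^{I_q}d_j(t_q,\cdot)$. By Lemma 4(a), the sequence

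$$\Delta_n(\mathbf u)=\mathbb G_{xh}(\mathbf u)-\sum_jC_x^{[j]}(\mathbf u)\bar d_j(u_j)$$

is regular. Summing (5) over $q$ and using (4) gives

$$\sup_{\mathbf u\in[0,1]^2}\big|r\{G_{xh}(\mathbf u)-C_x(\mathbf u)\}-\Delta_n(\mathbf u)\big|\le4\epsilon_n+o_{\mathbb P}(1).$$

The left side does not depend on $m$. Letting $n\to\infty$ and then $m\to\infty$ shows that it is $o_{\mathbb P}(1)$.

**The cancellation.** The distribution $G_{xh}$ is carried by $[0,1]^2$, and $\Delta_n$ vanishes almost surely when a coordinate is zero. Hence Lemma 4(b) applies with $\Phi_1,\Phi_2$ uniform, and

$$r(\widetilde C_{xh}-C_x)=\Lambda'(\Delta_n)+o_{\mathbb P}(1).$$

Since $C_x^{[1]}(u_1,1)=1$ for $0<u_1<1$ and $C_x^{[1]}(1,u_2)=0$, the operator $\Lambda'$ annihilates $C_x^{[1]}(\mathbf u)\bar d_1(u_1)$. The same holds for the term with $j=2$. Thus $\Lambda'(\Delta_n)=\Lambda'(\mathbb G_{xh})$, which converges weakly to $\Lambda'(\mathbb G_x)$. ∎

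## 4 Behavior of the first estimator without $\mathcal A_6$

Take i.i.d. data with $X$ uniform on $[-1/2,1/2]$, and let $x=0$ and $\kappa>0$. Let $P$ and $Q$ be the uniform distribution functions on $[0,1]^2$ and on $[-1,0]\times[0,1/2]$, and set $H_w=(1-w^2)P+w^2Q$. Then $C_0$ is the independence copula, and $\mathcal A_1$–$\mathcal A_3$ and $\mathcal A_5$ hold.

Since $\ddot H_0=2(Q-P)$, the proposed limit satisfies

$$\mathrm E\,\mathbb C_0(u,1/2)=\kappa\mathfrak u_1(1-u)/2,\qquad0<u<1,$$

and its centered part tends to zero as $u\downarrow0$. The continuous functional $\psi(\Delta)=\limsup_{u\downarrow0}|\Delta(u,1/2)|$ therefore equals $\kappa\mathfrak u_1/2>0$ at $\mathbb C_0$.

On the other hand, $0\le C_{0h}(u,1/2)\le u+\max_iW_i$. Lemma 3(a) then gives $\psi(\mathbb C_{0h})\le r\max_iW_i=o_{\mathbb P}(1)$. So $\mathbb C_{0h}$ does not converge weakly to $\mathbb C_0$.

## A Assumptions for Propositions 1–3

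Let $J_x$ be an open interval containing $x$. Apart from $\mathcal A_6$, these are the assumptions of [3]. The positivity of $f_X(x)$ is implicit there.

- $\mathcal A_1$. For some $a>6$, $\alpha(\ell)=O(\ell^{-a})$.
- $\mathcal A_2$. $H_w(\mathbf y)$, $\dot H_w(\mathbf y)$ and $\ddot H_w(\mathbf y)$ exist and are uniformly continuous on $J_x\times\mathbb R^2$.
- $\mathcal A_2^\star$. $C_w(\mathbf u)$, $\dot C_w(\mathbf u)$ and $\ddot C_w(\mathbf u)$ exist and are uniformly continuous on $J_x\times[0,1]^2$.
- $\mathcal A_3$. For $j=1,2$, $C_x^{[j]}$ exists and is continuous on $\{\mathbf u\in[0,1]^2:0<u_j<1\}$.
- $\mathcal A_4$. For $j=1,2$, the derivatives $\dot F_{jw}$ and $\ddot F_{jw}$ exist. Evaluated at $F_{jw}^{-1}(u)$, the functions $F_{jw}$, $\dot F_{jw}$ and $\ddot F_{jw}$ are continuous in $(w,u)\in J_x\times[0,1]$.
- $\mathcal A_5$. $X$ has a density $f_X$ that is continuous on $J_x$, with $f_X(x)>0$. The densities of $(X_0,X_\ell)$, $\ell\ge1$, are bounded on $J_x^2$ by a common constant.
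- $\mathcal A_6$. $\kappa\ddot H_x(\mathbf y)=\kappa\ddot H_x(\mathbf y')$ whenever $\mathbf F(\mathbf y)=\mathbf F(\mathbf y')$.

**Consequences of $\mathcal A_2$, (S) and $\mathcal A_6$.** Under $\mathcal A_2$ or (S), $\ddot H_x$ is the uniform limit of $(H_{x+\delta}-2H_x+H_{x-\delta})/\delta^2$ as $\delta\to0$. It is therefore bounded and extends continuously to $\overline{\mathbb R}^2$. In particular, $\mathcal A_2$ implies (S). Under (S), Taylor's formula and $0\le H_w\le1$ give $\|\dot H_x\|<\infty$, and then $\|H_w-H_x\|\to0$. Since $\overline{\mathbb R}^2$ is compact, $\mathcal A_6$ makes $\kappa\ddot H_x$ uniformly $\rho$-continuous.

**Consequences of $\mathcal A_4$.** Drop the index $j$. The continuous map $u\mapsto F_w\{F_w^{-1}(u)\}$ takes every value in $[0,1]$, so $F_w$ has no atoms. With $\phi(w,u)=\ddot F_w\{F_w^{-1}(u)\}$, one has

$$\ddot F_w(y)=\phi\{w,F_w(y)\}. \tag{6}$$

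This is immediate for strictly increasing margins. In general, fix $y$ and put $q(w)=F_w^{-1}\{F_w(y)\}\le y$. The function $w\mapsto F_w(y)-F_w\{q(w_0)\}$ is nonnegative and vanishes at $w_0$. If (6) fails at $w_0$, its second derivative there is positive, so $q(w)>q(w_0)$ for all nearby $w\ne w_0$. Any function has at most countably many strict local minimizers. Hence the differentiable function $w\mapsto\dot F_w(y)-\int_x^w\phi\{v,F_v(y)\}\,dv$ has zero derivative off a countable set. It is therefore constant, which proves (6).

By (6), $\ddot F_w$ is uniformly bounded for $w$ near $x$. This gives $\|F_w-F_x\|\to0$, and then $\|\ddot F_w-\ddot F_x\|\to0$. Thus $(Y_j,Y_j)$ satisfies (S).

Finally, suppose that $\mathbf F(\mathbf y)=\mathbf F(\mathbf y')$. Then $F_{jw}(y_j)-F_{jw}(y_j')$ has constant sign and, by (6), vanishes at $w=x$ together with its second derivative. Hence $H_w(\mathbf y)-H_w(\mathbf y')=o\{(w-x)^2\}$. So $\mathcal A_2$ and $\mathcal A_4$ together imply $\mathcal A_6$.

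## B Proofs

### B.1 Proof of Lemma 1

Let $\xi_i=\eta_i-\mathrm E\eta_i$, so that $|\xi_i|\le c(e_i+h)$. By $\mathcal A_5$, $\mathrm E|\xi_0|\le chp$ and $\mathrm E|\xi_0\xi_\ell|\le ch^2$ for $\ell\ge1$.

Consider a product of at most four $\xi_i$, with ordered indices, and cut it at a gap of length $\ell$. By these bounds and (1), the covariance of the two parts is at most $g_\ell$ in absolute value, where

$$g_0=chp,\qquad g_\ell=c\min\{\alpha(\ell),h^2,hp\}\quad(\ell\ge1).$$

The second claim follows from $g_\ell\le c\,\alpha(\ell)^{1/3}h^{4/3}$.

For the first claim, cut each product $\xi_{i_1}\xi_{i_2}\xi_{i_3}\xi_{i_4}$, $i_1\le\dots\le i_4$, at a largest gap. At most $3N(\ell+1)^2$ quadruples have largest gap $\ell$. The product of the expectations of the two parts is zero unless the cut is in the middle. Therefore

$$\mathrm E\Big(\sum_{i=1}^N\xi_i\Big)^4\le24\Big\{\Big(N\sum_{\ell\ge0}g_\ell\Big)^2+3N\sum_{\ell\ge0}(\ell+1)^2g_\ell\Big\}.$$

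A minimum is at most any weighted geometric mean. So for $0<\beta<1/2$ and $\ell\ge1$,

$$g_\ell\le c\,\alpha(\ell)^\beta(h^2)^\beta(hp)^{1-2\beta}=c\,\alpha(\ell)^\beta\,h\,p^{1-2\beta}.$$

Use $\beta=1/6$ in the first sum and any $\beta\in(3/a,1/2)$ in the second. Both series converge because $a>6$. The result follows with $\theta=1-2\beta$ for the second choice. ∎

### B.2 Proof of Lemma 2

Let $\mu$ be the law of $\mathbf Y_0$ given $e_0=1$. By (S), its margins are continuous and converge uniformly to $F_{1x}$ and $F_{2x}$. Cut each axis at the dyadic quantiles of the corresponding margin. This gives nested partitions into $2^l$ *cells of level $l$*, each of mass $2^{-l}$. Let $\mathcal R_{ll'}$ be the partition of the plane into products of cells of levels $l$ and $l'$. Let $J$ be the least integer with $4^J\ge(nh)^{1+\theta}$.

For $l,l'\le J$, the partition $\mathcal R_{ll'}$ has at most $4^J$ members. Their masses sum to one, and each is at most $2^{-(l\vee l')}$. Lemma 1 with $p=\mu(R)$, followed by Hölder's inequality $\sum_R\mu(R)^\theta\le4^{J(1-\theta)}$, gives

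$$\mathrm E\max_{R\in\mathcal R_{ll'}}Z_n(k,R)^4\le c\sum_{R\in\mathcal R_{ll'}}\Big\{\mu(R)^{4/3}+\frac{\mu(R)^\theta}{nh}\Big\}\le c\left\{2^{-(l\vee l')/3}+(nh)^{-\theta^2}\right\}. \tag{7}$$

Call the members of $\mathcal R_{J0}\cup\mathcal R_{0J}$ *strips*. If $A$ is a subset of a strip $S$, then

$$|Z_n(k,A)|\le V_n(S)=\frac1r\sum_ie_i\{\mathbb I(\mathbf Y_i\in S)+\nu_{X_i}(S)\}.$$

One has $\mathrm EV_n(S)\le cr2^{-J}\to0$, and (7) holds equally for $V_n-\mathrm EV_n$. Hence $\max_SV_n(S)\to0$ in $L^4$.

Any interval is a disjoint union of cells of levels at most $J$, with at most two per level, and a remainder covered by two cells of level $J$. If its mass is at most $2^{-m}$, only levels $l\ge m$ occur. Let $\mathcal B_m$ be the class of half-open rectangles, possibly unbounded, that have a side of marginal mass at most $2^{-m}$. Decomposing both sides gives

$$\sup_{A\in\mathcal B_m}|Z_n(k,A)|\le4\sum_{m\le l\vee l'\le J}\ \max_{R\in\mathcal R_{ll'}}|Z_n(k,R)|+4\max_SV_n(S).$$

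By (7) and $J=O\{\log(nh)\}$, the $L^4$ norm of the right side is at most

$$c\sum_{l\ge m}(2l+1)2^{-l/12}+o(1),$$

uniformly in $k$. Taking $m=0$ proves the moment bound.

If $\rho(\mathbf y,\mathbf y')\le2^{-m-1}$ and $n$ is large, then $Z_n(k,\mathbf y)-Z_n(k,\mathbf y')=\pm Z_n(k,A)\pm Z_n(k,A')$ for some $A,A'\in\mathcal B_m$. Letting $m\to\infty$ proves regularity. ∎

### B.3 Proof of Lemma 3

Lemmas 1 and 2 are used here with $L+1$ in place of $L$.

(a) Let $\ell\in\{0,1,2\}$. For fixed $s$, the continuity of $f_X$ and Lemma 1 give $S_\ell(x+sh)\to f\int t^\ell K(t)\,dt$ in probability. This sum is Lipschitz in $s$, with constant at most $c(nh)^{-1}\sum_ie_i=O_{\mathbb P}(1)$. The convergence is therefore uniform in $s$. The three limits are $f$, $0$ and $f\mathfrak u_1$, which proves (a).

(b) Let $k$ be either $K$ or $K^\star(t)=tK(t)$. Since $k$ is Lipschitz,

$$Z_n(k_s,\mathbf y)-Z_n(k_{s'},\mathbf y)=-\int_{s'}^sZ_n(k'_v,\mathbf y)\,dv.$$

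Hölder's inequality then yields

$$\|Z_n(k_s,\cdot)-Z_n(k_{s'},\cdot)\|\le|s-s'|^{3/4}\Big\{\int_{-L}^L\|Z_n(k_v',\cdot)\|^4dv\Big\}^{1/4}.$$

The last integral has bounded expectation by Lemma 2. That lemma also gives regularity in $\mathbf y$ at each point of a finite grid of values of $s$. Joint regularity in $(s,\mathbf y)$ follows.

In particular, by (a),

$$r\Big\{H_{zh}-\sum_iW_i(z)H_{X_i}\Big\}=\{f^{-1}+a_n(s)\}Z_n(K_s,\cdot)+b_n(s)Z_n(K_s^\star,\cdot)=f^{-1}Z_n(K_s,\cdot)+o_{\mathbb P}(1).$$

Part (a) also gives $\sum_iW_i(z)(X_i-z)^2=h^2\{\mathfrak u_1+o_{\mathbb P}(1)\}$. Expanding $H_{X_i}$ to second order about $z$, and using (2) and (S), one finds

$$\sum_iW_i(z)H_{X_i}-H_z=\tfrac12h^2\{\mathfrak u_1\ddot H_x+o_{\mathbb P}(1)\}.$$

All remainders are uniform in $s$ and $\mathbf y\in\mathbb R^2$, and the expansion extends to $\overline{\mathbb R}^2$ by taking limits. ∎

### B.4 Proof of Lemma 4

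(a) Fix $\varepsilon\in(0,1/2)$ and change the two coordinates one after the other.

Suppose first that $u_j\in[\varepsilon,1-\varepsilon]$. The function $C_x^{[j]}$ is uniformly continuous on $\{\varepsilon/2\le u_j\le1-\varepsilon/2\}$. By the mean value theorem, $r$ times the $j$th increment equals $C_x^{[j]}(\mathbf u)d_j(u_j)+o_{\mathbb P}(1)$.

Otherwise, both $r$ times the increment and $C_x^{[j]}(\mathbf u)d_j(u_j)$ are bounded in absolute value by $|d_j(u_j)|\le\mathfrak W_\varepsilon(d_j)+o_{\mathbb P}(1)$.

Letting $n\to\infty$ and then $\varepsilon\to0$ proves the expansion. The same two cases show that $C_x^{[j]}(\mathbf u)d_j(u_j)$ is regular.

(b) Put $\Delta_{1n}=\Delta_n(\cdot,1)$ and $\Delta_{2n}=\Delta_n(1,\cdot)$. The margins $\widehat F_j$ of $\widehat H$ satisfy

$$r(\widehat F_j-\Phi_j)=\Delta_{jn}\circ\Phi_j+o_{\mathbb P}(1). \tag{8}$$

Evaluating (8) at $\pm\infty$ shows that $\Delta_{jn}$ is $o_{\mathbb P}(1)$ at $0$ and $1$. Since $\Phi_j$ is continuous and $\Delta_{jn}$ is regular, (8) also shows that the largest jump of $\widehat F_j$ is $o_{\mathbb P}(1/r)$. Hence $\hat y_j=\widehat F_j^{-1}(u_j)$ satisfies $\widehat F_j(\hat y_j)=u_j+o_{\mathbb P}(1/r)$, uniformly in $u_j$.

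Let $v_j=\Phi_j(\hat y_j)$. By (8), $v_j-u_j=O_{\mathbb P}(1/r)$, and therefore

$$r(v_j-u_j)=-\Delta_{jn}(v_j)+o_{\mathbb P}(1)=-\Delta_{jn}(u_j)+o_{\mathbb P}(1).$$

Part (a) and the Lipschitz property of $C_x$ now give, uniformly in $\mathbf u$,

$$r\{\widehat H(\hat{\mathbf y})-C_x(\mathbf u)\}=\Delta_n(\mathbf v)+r\{C_x(\mathbf v)-C_x(\mathbf u)\}+o_{\mathbb P}(1)=\Lambda'(\Delta_n)(\mathbf u)+o_{\mathbb P}(1).\qquad∎$$

### B.5 Proof of Lemma 5

By Lemma 3(a),

$$r\Big\{G^I-\sum_{i:\,T_i\in I}W_iC_{X_i}\Big\}=\{f^{-1}+a_n(0)\}Z_n(K\mathbb I_I,\cdot)+b_n(0)Z_n(K^\star\mathbb I_I,\cdot),$$

where $Z_n$ is built from the $\mathbf U_i$. This sequence is regular by Lemma 2, so its increment between $\mathbf u$ and $\mathbf v$ is uniformly $o_{\mathbb P}(1)$.

It remains to show that $g(w)=C_w(\mathbf v)-C_w(\mathbf u)$ satisfies $r|g(w)-g(x)|\to0$, uniformly in $\mathbf u$, $\mathbf v$ and $|w-x|\le h$. On $J_x$ one has $|g|\le M/r$. By $\mathcal A_2^\star$, one also has $|\ddot g|\le\delta_n$, where $\delta_n\to0$ does not depend on $\mathbf u$ or $\mathbf v$.

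For fixed $N\ge1$ and large $n$, Taylor's formula at $x$ with step $Nh$ gives

$$h|\dot g(x)|\le\frac{2M}{Nr}+\frac{Nh^2\delta_n}2.$$

A second application gives, for $|w-x|\le h$,

$$r|g(w)-g(x)|\le\frac{2M}N+\frac{(N+1)\,rh^2\delta_n}2.$$

Since $rh^2=\sqrt{nh^5}$ is bounded, letting $n\to\infty$ and then $N\to\infty$ finishes the proof. ∎
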